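# An Optimal Network-Independent Learning Rate for Average-Reward Dynamic DCOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2014) proposed *Markovian Dynamic DCOPs* (MD-DCOPs) and stated that Distributed RVI Q-learning converges to an optimal solution on unichain instances. That statement has no rate, and the algorithm's tables are exponential in the number of constraints. This paper has three results: (*i*) A three-agent example shows that the statement is false as written; (*ii*) A new algorithm, built from local statistics and static DCOPs on the original graph, attains the optimal average reward almost surely in every unichain or weakly communicating MD-DCOP, with regret per constraint $\tilde O(\sigma^{1/3}T^{2/3})$, where $\sigma\ge1$ bounds the bias span per constraint; and (*iii*) No algorithm, even a centralized one, has a better network-independent rate in $\sigma$ and $T$, up to logarithms.

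## Introduction

In a Distributed Constraint Optimization Problem (DCOP), agents choose values to maximize a sum of local rewards. An MD-DCOP (Nguyen et al. 2014) gives each of its $m$ constraints a state that responds to those values through an unknown transition function. The main theorem of that paper, its Theorem 3, asserts that a distributed form of RVI Q-learning finds an optimal policy.

However, that algorithm indexes its tables by global states, and we will see that it can fail. Later algorithms for factored MDPs have regret guarantees, but their learning time grows with the network. Let $S$ and $Z$ bound the numbers of local states and local state-value pairs, and let $m\sigma$ be the span of the optimal bias. In these terms, the span-based bound of Xu and Tewari (2020) is $\tilde O(m^2\sigma\sqrt{SZT})$. It beats the trivial bound $mT$ only after about $m^2$ steps.

We remove this dependence and determine what removing it costs. For $\sigma\ge1$, our algorithm has expected regret
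$$\tilde O\big(m\,(\sigma SZ)^{1/3}\,T^{2/3}\big)$$
on every constraint graph, and the hidden logarithms do not involve $m$. Thus $\tilde O(\sigma SZ/\epsilon^3)$ steps suffice for an average loss of $\epsilon$ per constraint. A lower bound shows that $\sigma/\epsilon^3$ is the true order, whereas the accuracy enters as $1/\epsilon^2$ for a single MDP. The main new device is a small random set of *decoy* constraints. They give the planner fictitious transitions that offset the estimation errors of all the other constraints.

## Background: DCOPs

A DCOP has agents $x_1,\dots,x_n$ with finite domains and $m$ binary constraints. We assume that every agent appears in some constraint. A joint value $\mathbf d$ restricts to a value $\mathbf d_i$ on the scope of constraint $i$, and the objective is $\sum_i f_i(\mathbf d_i)$. As in Nguyen et al. (2014), the agents may call a complete solver such as DPOP (Petcu and Faltings 2005).

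## Motivating Domain

In the tracking application of Nguyen et al. (2014), agents are sensors, values are areas to scan, and a local state is the position of a target that reacts to being scanned. Enlarging the field adds unknown parameters, but it adds observations per step in the same proportion. One would therefore like a large field to learn as quickly as a small one. The difficulty is that an optimal policy couples distant sensors, so many small estimation errors can affect one decision.

## Markovian Dynamic DCOPs

The model has the following components.

- Constraint $i$ has a local state $\mathbf s_i$ in a finite set $\mathbf S_i$. One of its agents observes this state and does the constraint's computations.
- A *local pair* $z=(\mathbf s_i,\mathbf d_i)$ has reward $f_i(z)\in[0,1]$, revealed when the pair is visited. The joint reward is $\mathbf F=\sum_i f_i$.
- Given $(\mathbf s,\mathbf d)$, the next local states are independent, with unknown laws $P_i(\cdot\mid\mathbf s_i,\mathbf d_i)$. Their product is $P$.

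Each constraint has at most $S$ local states and $Z$ local pairs. We write $Rg=\sum_yR(y)g(y)$ and $\mathrm{sp}(g)=\max g-\min g$. Our only assumption on the dynamics is that the optimality equation
$$\rho^*+V^*(\mathbf s)=\max_{\mathbf d}\big[\mathbf F(\mathbf s,\mathbf d)+P(\cdot\mid\mathbf s,\mathbf d)V^*\big]\tag{1}$$
has a solution with constant $\rho^*$. This holds for unichain and for weakly communicating MDPs (Puterman 2005, Chapters 8–9).

**Definition 1** *The span per constraint is $\sigma=\mathrm{sp}(V^*)/m$. The regret is $\mathrm{Reg}_T=T\rho^*-\sum_{t=1}^T\mathbf F(\mathbf s^t,\mathbf d^t)$.*

Let $V_h(\mathbf s)$ be the optimal expected reward over $h$ steps. Iterating Equation 1 gives
$$V_h(\mathbf s)\ge h\rho^*-m\sigma.\tag{2}$$

When all transitions have positive probability, the next lemma bounds $\sigma$ by a local quantity. Its coupling is in the spirit of Hong et al. (2023).

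**Lemma 1** *Suppose there are $\kappa>0$ and distributions $\nu_i$ with $P_i(\cdot\mid z)\ge\kappa\nu_i$ for all $i,z$. Then the MD-DCOP is unichain and $\sigma\le1/\kappa$. If $\mathbf F$ is replaced by any reward with values in $[0,B]$, then $\mathrm{sp}(V^*)\le B(2+\ln m)/\kappa$.*

**Proof:** A state in the support of $\prod_i\nu_i$ is reachable in one step from everywhere, so the problem is unichain.

Run two copies from $\mathbf s$ and $\mathbf s'$. Give both the joint value that maximizes Equation 1 in the first copy. Couple each coordinate so that it merges with probability at least $\kappa$ per step and then stays merged. Iterating Equation 1 gives an equality for the first copy and an inequality for the second. Hence $V^*(\mathbf s)-V^*(\mathbf s')$ is at most the expected total difference of their rewards.

This difference is at most $m\sum_{t\ge0}(1-\kappa)^t=m/\kappa$. For a reward in $[0,B]$, it is at most $B\sum_{t\ge0}\min\{1,m(1-\kappa)^t\}\le B(2+\ln m)/\kappa$. ■

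## Distributed RVI Q-Learning

After a transition from $(\mathbf s,\mathbf d)$ to $\mathbf s'$, the algorithm of Nguyen et al. (2014) adds
$$\gamma(t)\big[f_i(\mathbf s_i,\mathbf d_i)+Q_i(\mathbf s',\mathbf d_i')-Q_i(\mathbf s,\mathbf d_i)-Q_i(\mathbf s^0,\mathbf d_i^0)\big]$$
to $Q_i(\mathbf s,\mathbf d_i)$. Here $\mathbf d'$ is greedy for $\sum_iQ_i(\mathbf s',\cdot)$, and $(\mathbf s^0,\mathbf d^0)$ is fixed. The step sizes satisfy $\sum\gamma(t)=\infty$ and $\sum\gamma(t)^2<\infty$.

**Theorem 1** *There is a three-agent MD-DCOP with positive transition probabilities that has the following property. Suppose the step sizes applied to each table entry have infinite sum, as under uniform exploration. Then, with probability one, either the tables fail to converge or the greedy policy is suboptimal infinitely often.*

**Proof:** All domains are $\{0,1\}$, and we use integer rewards, which can be rescaled. Constraint 1 has scope $(x_1,x_2)$ and state $s\in\{0,1\}$. Its reward is $(4-s)\mathbb 1[x_2=s]$, and its next state equals $x_1$ with probability $3/4$. Constraint 2 has scope $(x_2,x_3)$, one state, and reward $2x_2+x_3$.

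The best joint rewards in states 0 and 1 are 5 and 6. So the unique optimal policy is $(x_1,x_2,x_3)=(1,s,1)$.

Consider the event that the tables converge and the greedy policy is eventually optimal. Let $Q_1$ be the limit table, and put $v(s)=Q_1(s,1,s)$. The increments of the entry $z=(s,x_1,x_2)$ are
$$\gamma(t)\mathbb 1[z^t=z]\Big(e(z)+\big(v(1)-v(0)\big)\big(s^{t+1}-P_1(1\mid z)\big)+o(1)\Big),$$
where $e(z)=f_1(z)+P_1(\cdot\mid z)v-Q_1(z)-Q_1(z^0)$.

The martingale $\sum_t\gamma(t)\mathbb 1[z^t=z](s^{t+1}-P_1(1\mid z))$ is bounded in $L^2$, so it converges. Since the entry also converges, $e(z)=0$. These equations give $v(0)-v(1)=4-3=1$, and then
$$Q_1(s,0,x_2)-Q_1(s,1,x_2)=1/2.$$
The table $Q_2$ does not involve $x_1$, so the greedy policy eventually sets $x_1=0$. This is a contradiction. ■

In this example, $x_1$ affects the future reward of a constraint that it does not belong to, and no table records that effect.

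## Distributed Decoy Learning

### (Centralized) Optimistic Learning

A standard approach plans in the most favorable model consistent with the data (Jaksch, Ortner, and Auer 2010). Planning in blocks of $H$ steps, as in Wei et al. (2021), loses $\sigma/H$ per step and constraint by Equation 2.

One local state can change the $H$-step value by $H$. The usual analysis therefore charges about $Hb$ per step for a local estimation error of size $b$. Decoys reduce this charge to about $p+Hb^2/p$, where $p$ is a parameter.

### Algorithm Description

The inputs are a horizon $T$, a block length $H\le T$, and $p\in(0,1/4]$. Set
$$\ell=64\ln(2SZT),\qquad K=\big\lceil(2S+\ln Z)H^2/p^2\big\rceil.$$

**Local models:** Each constraint records all its real transitions. At the start of a block it freezes, for each local pair $z$, the visit count $N(z)$ and the empirical law $\hat P_i(\cdot\mid z)$, which is arbitrary if $N(z)=0$. It sets
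$$b(z)=2\sqrt{\frac{\ell}{\max\{1,N(z)\}}},\qquad q(z)=\min\Big\{1,\frac{9S\ell^2b(z)^2}{p}\Big\}.$$
The optimistic reward $\tilde f_i(z)$ is $f_i(z)$ if $N(z)>0$ and 1 otherwise. Put $\tilde{\mathbf F}=\sum_i\tilde f_i$.

The confidence set at $z$ consists of the distributions $R$ with
$$\Big|\sqrt{R(y)}-\sqrt{\hat P_i(y\mid z)}\Big|\le b(z)/2\quad\text{for all }y.$$
It is a box intersected with a hyperplane, so it has at most $S2^S\le4^S$ vertices. We call them the *menu* at $z$ and index them by $1,\dots,4^S$, with repetitions. A constraint is *valid* in a block if each of its confidence sets contains the true law.

**Scenario DCOPs:** The random static DCOP $\mathcal C_h(\mathbf s)$ uses the complete $K$-ary tree with levels $0,\dots,h-1$. Each constraint draws an independent uniform number for each non-root node. Each agent chooses one original value per node.

Given these values and one menu index per node, constraint $i$ simulates its state down the tree. It starts from $\mathbf s_i$ and uses each child's number to sample from the menu entry chosen at the parent. Its *score* is
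$$\sum_uK^{-\mathrm{level}(u)}\tilde f_i(z_u)\in[0,h],$$
where $z_u$ is its local pair at node $u$. Its reward in $\mathcal C_h(\mathbf s)$ is this score, maximized over its own menu indices.

Thus $\mathcal C_h(\mathbf s)$ has the original constraint graph, and each of its rewards is computed locally. Let $W_h(\mathbf s)$ be its expected optimum, with $W_0=0$.

**One block:** The agents plan from a *reported* state $\hat{\mathbf s}$, which initially equals the real state. Each constraint stores only its own coordinate. Independently, each constraint starts as a *decoy* with probability $3p$ and is otherwise *live*. For $h=H,\dots,1$, the agents perform four steps.

**Step 1:** Solve a fresh $\mathcal C_h(\hat{\mathbf s})$ and play the root values $\mathbf d$. Let $R_i$ be the root menu entry of constraint $i$. Below, $b$ and $q$ are evaluated at $(\hat{\mathbf s}_i,\mathbf d_i)$.

**Step 2:** Determine the next reports $\hat{\mathbf s}_i'$ in the order $i=1,\dots,m$. A live constraint reports its real next state. A decoy first estimates
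$$g_i(y)=\mathbb E\,W_{h-1}(\hat{\mathbf s}'_1,\dots,\hat{\mathbf s}'_{i-1},y,U_{i+1},\dots,U_m),$$
where the $U_j\sim R_j$ are independent. Its estimate $\hat g_i(y)$ averages the optima of $K$ independent trials. Each trial draws the $U_j$ and the tree numbers once and uses them for all $y$.

The decoy then maximizes $\Delta\hat g_i$ over the vectors $\Delta$ with
$$\sum_y\Delta(y)=0,\qquad|\Delta(y)|\le r(y):=\min\Big\{\frac{2b\sqrt{R_i(y)}}{p},\frac{R_i(y)}{\ell}\Big\}.\tag{3}$$
It reports a sample from the distribution $R_i^+=R_i+\Delta$.

**Step 3:** Call $y$ *rare* if $\sqrt{R_i(y)}<\ell b$. Each live constraint flips a coin with heads probability $q$. If the coin shows heads or its report was rare, it becomes a decoy for the rest of the block.

**Step 4:** Set $\hat{\mathbf s}=\hat{\mathbf s}'$.

Each time step takes at most $1+mSK$ solver calls. Outside the solver, a constraint needs its counts, its menus, and a tree with at most $HK^H$ nodes. None of these sizes depends on the network. The domains of the scenario DCOPs are, however, doubly exponential in $H$.

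### Theoretical Properties

In Lemmas 2–4, we condition on the history before the current block. We first show that $K$ branches suffice for a network of any size.

**Lemma 2** *For $1\le h\le H$:*

*(a) With the tree numbers fixed, changing one coordinate of $\mathbf s$ changes the optimum of $\mathcal C_h(\mathbf s)$ by at most $H$.*

*(b) $W_h(\mathbf s)\ge V_h(\mathbf s)-hI$, where $I$ is the number of invalid constraints.*

*(c) The optimal root choices $\mathbf d$ and $R=\prod_iR_i$ satisfy $\mathbb E[\tilde{\mathbf F}(\mathbf s,\mathbf d)+RW_{h-1}]\ge W_h(\mathbf s)-mp$.*

**Proof:** Part (a) holds because only one score changes.

Let $\hat Q(a)$ be the optimum when the root values and root menu indices are fixed to $a$. The $K$ subtrees are then optimized separately, so
$$\bar Q(a):=\mathbb E\hat Q(a)=\tilde{\mathbf F}(\mathbf s,\mathbf d)+RW_{h-1}.$$
Also, $W_h(\mathbf s)=\mathbb E\max_a\hat Q(a)\ge\max_a\bar Q(a)$.

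If all constraints are valid, $P(\cdot\mid\mathbf s,\mathbf d)$ is a mixture of products of menu entries. Induction on $h$ then gives $W_h\ge V_h$. Otherwise, add the true laws to the menus of the invalid constraints. This raises the optimum by at most $hI$, which proves (b).

For (c), group the tree numbers by constraint and by subtree of the root. There are $mK$ independent groups, and each affects $\hat Q(a)$ by at most $H/K$. The bounded differences inequality (McDiarmid 1989) gives
$$\ln\mathbb E\,e^{x(\hat Q(a)-\bar Q(a))}\le x^2mH^2/(8K)\quad\text{for all }x>0.$$
There are at most $e^{m\Lambda}$ root choices, where $\Lambda=2S+\ln Z$. Therefore
$$\mathbb E\max_a\big(\hat Q(a)-\bar Q(a)\big)\le\inf_{x>0}\Big(\frac{m\Lambda}{x}+\frac{xmH^2}{8K}\Big)=mH\sqrt{\frac{\Lambda}{2K}}\le mp.$$
Evaluating at the maximizer of $\hat Q$ proves (c). ■

The decoys help only while the reports do not reveal which constraints they are. To make this precise, imagine that live constraints also compute $R_i^+$, without using it. The *transcript* consists of the reports, the planner's choices, and the random draws used for planning and for the estimates $\hat g_i$. It omits the statuses and the real states.

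The joint law of the transcript and the statuses is a product in which each factor involves the status of at most one constraint. Hence the statuses are independent given the transcript, and each can be updated by Bayes' rule separately.

For a fixed constraint, let $w_t$ be the conditional probability that it is a decoy after $t$ steps of the block, given the transcript so far. Put $u_t=w_t/(1-w_t)$. These quantities depend on the true law and appear only in the analysis.

**Lemma 3** *For a valid constraint and $0\le t<H$,*
$$\Pr(\text{live after }t\text{ steps, and }u_t<p)\le H/T^2.$$

**Proof:** Consider one step in which the constraint is live. Drop the index $i$, and write $P$ for the true law of its report. Validity gives $|\sqrt P-\sqrt R|\le b$, so
$$|P-R|\le2b\sqrt R+b^2.\tag{4}$$

At a non-rare outcome, Equation 4 gives $|P-R|\le3b\sqrt R\le3R/\ell$. Hence $P\ge R/2$, and Equation 3 gives
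$$|R^+-P|\le\min\{5b\sqrt R/p,\ 4R/\ell\}.$$
Put $\xi=R^+/P-1$ and $\lambda=\ell/32\ge1$. At non-rare outcomes,
$$|\xi|\le\frac1{4\lambda},\qquad P\xi^2\le\frac{50b^2}{p^2}.$$

On this range $(1+\xi)^{-\lambda-2}\le(4/3)^3$, so Taylor's theorem gives $(1+\xi)^{-\lambda}\le1-\lambda\xi+3\lambda^2\xi^2$. Moreover,
$$-\sum_{y\text{ not rare}}P(y)\xi(y)\le R^+(\text{rare})\le2S\ell^2b^2.$$
Set $a=3S\ell^2b^2/p^2$. Since $150\lambda\le\ell^2$, we obtain
$$\sum_{y\text{ not rare}}P(y)(1+\xi(y))^{-\lambda}\le1+\lambda a\le e^{\lambda a}.\tag{5}$$

Let $\xi_k$ and $a_k$ be the realized quantities at step $k$. The number $a_k$ is determined before the report, and a rare report ends the live status. So iterating Equation 5 gives, for $0\le j<t$,
$$\mathbb E\Big[\mathbb 1[\text{live after }t]\prod_{k=j+1}^t\big((1+\xi_k)e^{a_k}\big)^{-\lambda}\Big]\le1.$$
Apply Markov's inequality and a union bound over $j$. Outside an event of probability at most $He^{-\lambda}\le H/T^2$, a constraint that is live after $t$ steps satisfies
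$$\prod_{k=j+1}^t(1+\xi_k)\ge e^{-1-A_j}\quad(0\le j\le t),\qquad A_j=\sum_{k=j+1}^ta_k.\tag{6}$$

On such a path, every heads probability $q_k$ was below 1, so $q_k=3pa_k$. Bayes' rule gives $u_0\ge3p$ and
$$u_k=\frac{u_{k-1}(1+\xi_k)+q_k}{1-q_k}\ge u_{k-1}(1+\xi_k)+3pa_k.$$
Unrolling this recursion and using Equation 6,
$$u_t\ge\frac{3p}{e}\Big(e^{-A_0}+\sum_{j=1}^ta_je^{-A_j}\Big).$$
Since $a_je^{-A_j}\ge e^{-A_j}-e^{-A_{j-1}}$, the bracket is at least 1. Hence $u_t\ge p$. ■

Next we show that the decoys cancel the first-order effect of the estimation error, without knowing its direction.

**Lemma 4** *For a valid constraint $i$, at every step of the block,*
$$\mathbb E\big[g_i(\hat{\mathbf s}_i')-R_ig_i\big]\ge-p-H\,\mathbb E\big[\mathbb 1[\text{live}]\,q\big]-H^2/T^2.$$

**Proof:** Drop the index $i$, and condition on the transcript just before $\hat g$ is computed. Let $w$ be the current decoy probability and $u=w/(1-w)$. By Lemma 2(a), $\mathrm{sp}(g)\le H$. Let $\Gamma\ge0$ be the maximum of $\Delta g$ under Equation 3.

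**Step 1:** We bound the gain from a decoy. Fix a state $y_0$. By Lemma 2(a), $\hat g(y)-\hat g(y_0)$ averages $K$ independent terms in $[-H,H]$, each with mean $g(y)-g(y_0)$. Its expected absolute error is therefore at most $H/\sqrt K\le p$.

Since $\sum_yr(y)\le1/2$, the maximum of $|\Delta(\hat g-g)|$ under Equation 3 has expectation at most $p/2$. Thus
$$\mathbb E\,(R^+-R)g\ge\Gamma-p.\tag{7}$$

**Step 2:** We bound the loss from a live constraint. Equation 4 and the inequality $2b\sqrt R\le pR/\ell+\ell b^2/p$ give
$$|R-P|\le pr+\eta,\qquad\eta=2\ell b^2/p.$$
Clip each entry of $R-P$ to $[-pr,pr]$. Then move entries of one sign toward zero until the sum is zero again. The result is $p\Delta$ for some $\Delta$ satisfying Equation 3.

The removed vector has sum zero and $\ell_1$ norm at most $2S\eta$. Hence $(R-P)g\le p\Gamma+HS\eta$. We also have $(R-P)g\le H$, and $q\ge\min\{1,S\eta\}$, so
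$$(R-P)g\le\min\{H,\ p\Gamma+Hq\}.\tag{8}$$

**Step 3:** The report has law $wR^++(1-w)P$. By Equation 7, the conditional mean of $g(\hat{\mathbf s}')-Rg$ is at least
$$w\Gamma-p-(1-w)(R-P)g.$$
If $u\ge p$, then $w\Gamma\ge(1-w)p\Gamma$. So by Equation 8, the mean is in all cases at least
$$-p-(1-w)H\big(q+\mathbb 1[u<p]\big).$$
Here $1-w$ is the conditional probability of being live, while $q$ and $u$ are functions of the transcript. Taking expectations and applying Lemma 3 completes the proof. ■

We can now prove the main result. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 2** *Consider any MD-DCOP satisfying Equation 1, with any initial state.*

*(a) Distributed Decoy Learning satisfies*
$$\frac{\mathbb E\,\mathrm{Reg}_T}{m}\le\frac{\sigma T}{H}+5pT+O\Big(\frac{HSZ\ell^4}{p}\Big).$$

*(b) Given $\bar\sigma\ge\max\{1,\sigma\}$, the parameters can be chosen so that*
$$\mathbb E\,\mathrm{Reg}_T=O\big(m(\bar\sigma SZ\ell^4)^{1/3}T^{2/3}\big).$$

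*(c) Without knowledge of $\sigma$, restart the algorithm in epochs of length $T=2^6,2^7,\dots$, using $p=T^{-1/3}$ and $H=\lceil T^{1/3}\rceil$. Then, almost surely, the average reward converges to $\rho^*$, and the fraction of steps whose joint value attains the maximum in Equation 1 converges to 1.*

**Proof:**

**Step 1:** We bound the probability of invalidity. Chernoff's bound and $\mathrm{kl}(x,x')\ge(\sqrt x-\sqrt{x'})^2$ show that each confidence inequality fails with probability at most $2e^{-\ell}$ at a fixed count. A given constraint is therefore ever invalid with probability at most $2SZTe^{-\ell}\le1/T$. We take no union bound over constraints.

**Step 2:** We bound the regret of a complete block that starts at $\mathbf s$. At each step, the definition of $g_i$ gives the telescoping identity
$$W_{h-1}(\hat{\mathbf s}')-RW_{h-1}=\sum_i\big(g_i(\hat{\mathbf s}'_i)-R_ig_i\big).$$
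Let $C_i$ be the number of heads that constraint $i$ obtains in the block, so that $\mathbb EC_i=\mathbb E\sum_t\mathbb 1[\text{live}]\,q$.

Apply Lemma 4 to the terms of valid constraints, and bound the other terms below by $-H$. Summing Lemma 2(c) over the block gives
$$\mathbb E\sum_t\tilde{\mathbf F}(\hat{\mathbf s}^t,\mathbf d^t)\ge W_H(\mathbf s)-2mpH-H\sum_i\mathbb EC_i-\frac{mH^3}{T^2}-H^2I.$$

A constraint that is still live at the end of the block has always reported its real state. It has also visited no pair with $N(z)=0$, since $q(z)=1$ there. Its optimistic and real rewards therefore agree. For any other constraint, their totals differ by at most $H$.

A valid live constraint makes a rare report with probability at most $\min\{1,S(\ell+1)^2b^2\}\le q$. So it ends the block as a decoy with probability at most $3p+2\mathbb EC_i$.

Combining these facts with Lemma 2(b) and Equation 2, the expected regret of the block is at most
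$$m\sigma+5mpH+3H\sum_i\mathbb EC_i+\frac{mH^3}{T^2}+3H^2I.\tag{9}$$

**Step 3:** We count the heads of one constraint over the whole run. Call the $j$-th real visit to $z$ *regular* if $j\le2N(z)$, where $N(z)$ is the count frozen for that block.

A live constraint uses its real pair. At a regular visit it therefore has $q\le72S\ell^3/(pj)$. So regular visits produce at most $72SZ\ell^3(1+\ln T)/p$ heads in expectation.

Any other visit lies in a block during which the count of some pair more than doubles. There are at most $Z\log_2(T+1)$ such blocks, and each block has at most one head. The expected total number of heads is thus $O(SZ\ell^4/p)$.

Now sum Equation 9 over the blocks. By Step 1 and $H\le T$, its last two terms contribute $O(mH)$. A final incomplete block costs at most $mH$. This proves (a).

**Step 4:** For (b), take $p=(\bar\sigma SZ\ell^4/T)^{1/3}$ and $H=\lceil\bar\sigma/p\rceil$. If $p>1/4$, the bound $\mathrm{Reg}_T\le mT$ suffices. Otherwise $H\le T$, and every term in (a) is $O(pT)$.

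For (c), define the nonnegative gap of a step as
$$\rho^*+V^*(\mathbf s)-\mathbf F(\mathbf s,\mathbf d)-P(\cdot\mid\mathbf s,\mathbf d)V^*.$$
The regret equals the sum of the gaps, plus a martingale with bounded increments, plus a term bounded by $m\sigma$.

Let $G_j$ be the sum of the gaps in the epoch of length $2^j$. By (a), $\sum_j2^{-j}\mathbb EG_j<\infty$, so $2^{-j}G_j\to0$ almost surely. Hence the average gap tends to zero. The martingale is $o(T)$ almost surely, so $\mathrm{Reg}_T/T\to0$. The gaps take finitely many values, so the fraction of positive gaps also tends to zero. ■

## A Matching Lower Bound

### Problem Description

We build many independent gambling sites, each of which accumulates a small hidden bias over a long time. The remaining constraints truncate the total payoff from above and below, which keeps the span small.

Let $T$ be large and $1\le\bar\sigma\le T$. Let $L$ be the largest integer with $8^L\le\bar\sigma\sqrt T/\ln T$, and set
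$$M=T^3,\qquad\delta=\frac1{100\sqrt T},\qquad\kappa=24\cdot4^{-L},\qquad\epsilon=\frac{2^{-L}\delta}{12\kappa}=\frac{2^L\delta}{288},\qquad B=\lceil\epsilon M\rceil.$$
Then $L=\Theta(\ln T)$, $2^L\delta\le1/100$, and $1/T\le\kappa\le1/2$.

**Sites:** Site $j\in\{1,\dots,M\}$ has a hidden sign $\theta_j$, a *gambler* agent, and $L+1$ constraints called *cells*. Each cell joins the gambler to a separate *collector* agent. One cell holds a coin $c\in\{-1,0,1\}$, and the others hold bits $\beta_0,\dots,\beta_{L-1}$. Any cell may instead be *broken*. The gambler has the following values.

- *Idle* changes nothing.
- *Toss*$(a)$, for $a=\pm1$, requires $c=0$. It sets $c$ to a random sign with mean $a\theta_j\delta$.
- *Up*$(l)$ requires $c=1$, $\beta_l=0$, and $\beta_k=1$ for $k<l$. It sets $c=0$ and flips bits $0,\dots,l$.
- *Down*$(l)$ requires $c=-1$, $\beta_l=1$, and $\beta_k=0$ for $k<l$. It has the same effect.

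Each cell checks only its own requirement. If it is broken or its requirement fails, it is refreshed with probability $\kappa/2$ and is broken otherwise. In all other cases, it is refreshed with probability $\kappa$ and otherwise carries out its part of the operation. Refreshing sets the coin to 0 or makes a bit uniform.

A site with no broken cell is *intact*, and its wealth is
$$X=c+\sum_l2^l(\beta_l-\tfrac12),\qquad|X|\le2^L.$$
The operations Up and Down preserve $X$.

The local state of cell $u$ also includes a *dividend* $o_u$, drawn independently given its new content. A broken cell has $o_u=-2$. Otherwise $o_u=\pm1$, with mean $2^{-L}$ times the cell's term in $X$. Initially all cells are broken.

**Rewards:** Connect the collectors by a constant-degree expander in which every set $U$ of at most half the vertices has at least $|U|$ outgoing edges (see Hoory, Linial, and Wigderson 2006). Collector $u$ chooses an integer claim $y_u\in[-2,1]$ and an integer flow $\phi_{uv}\in[-3,3]$ toward each neighbor $v$. A hub agent chooses $x_0\in\{0,1\}$. Fix caps $\tau_u\in\{0,1\}$ with $\sum_u\tau_u=B$.

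- Cell $u$ pays $\min\{0,o_u-y_u\}$.
- Each expander edge is a stateless constraint paying $-|\phi_{uv}+\phi_{vu}|$.
- A stateless constraint between $u$ and the hub pays $x_0\min\{\tau_u,\ y_u-\sum_v\phi_{uv}\}$.

A fixed affine map puts all rewards in $[0,1]$. It scales spans and regrets by an absolute constant, so we work with the unscaled rewards. We have $S=O(1)$, $Z=O(\ln T)$, and $m=\Theta(ML)$.

### Theoretical Properties

**Lemma 5** *The largest joint reward available in a state is*
$$G=\max\Big\{0,\min\Big\{B,\sum_uo_u\Big\}\Big\}.$$
*The MD-DCOP is unichain, and $\sigma\le\bar\sigma$ for large $T$.*

**Proof:** With $x_0=0$, the best reward is 0, attained by $y_u=-2$ and $\phi=0$. With $x_0=1$, the reward is at most $B$. It is also at most $\sum_uo_u$, because the penalties cancel any gain from excess claims or inconsistent flows.

To attain the smaller of these two bounds, take $y=o$. Choose integers $t_u\in[-2,1]$ with $\sum t_u=\sum o_u$ and with either $t\le\tau$ or $t\ge\tau$ coordinatewise. The demands $o_u-t_u$ sum to zero and lie in $[-3,3]$. By expansion and the integral max-flow min-cut theorem, they can be routed with edge capacity 3. The reward is then $\sum_u\min\{\tau_u,t_u\}=\min\{B,\sum_uo_u\}$.

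The collectors and the hub do not affect transitions, and the gamblers do not affect current rewards. So Equation 1 reduces to the equation for the reward $G\in[0,B]$. Lemma 1 applies with constant $\kappa/2$ and gives the unichain property and
$$\mathrm{sp}(V^*)=O(B\ln T/\kappa)=O(M\delta8^L\ln T)=O(M\bar\sigma).$$
Since $m\ge ML$ and $L\to\infty$, we have $\sigma\le\bar\sigma$ for large $T$. ■

**Lemma 6** *For every choice of signs, $\rho^*\ge\epsilon M-O(L\sqrt M)$.*

**Proof:** At an intact site, play Toss$(\theta_j)$ if $c=0$. Otherwise play the legal Up or Down move, if there is one. Idle in all remaining cases. In the stationary distribution, the sites are independent and intact.

Let $\chi$ indicate a toss, and put $\kappa'=1-(1-\kappa)^2\ge\kappa$. Given the current state, the next wealth has mean $(1-\kappa)(X+\delta\chi)$. Its variance is at most
$$1+\kappa'\sum_{l<L}4^{l-1}\le1+\kappa'4^L/12.$$
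Also $(X+\delta\chi)^2\le X^2+1$. Stationarity therefore gives
$$\mathbb EX^2\le4^L/12+2/\kappa=4^L/6.$$

An intact site idles only when $|X|>2^{L-1}$, which has probability at most $2/3$. Every Up or Down move zeroes the coin, and only a toss makes it nonzero. Hence at least half of the non-idle steps are tosses, and $\mathbb E\chi\ge1/6$.

Stationarity also gives $\kappa\,\mathbb EX=(1-\kappa)\delta\,\mathbb E\chi\ge\delta/12$. So each site has mean total dividend $2^{-L}\mathbb EX\ge\epsilon$. The sum over sites has standard deviation $O(L\sqrt M)$, and Lemma 5 completes the proof. ■

**Theorem 3** *For all large $T$ and $1\le\bar\sigma\le T$, every learning algorithm has*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\frac{m\,\bar\sigma^{1/3}\,T^{2/3}}{(\ln T)^{4/3}}\Big)$$
*on some unichain MD-DCOP with $\sigma\le\bar\sigma$, $S=O(1)$, $Z=O(\ln T)$, and $m=\Theta(T^3\ln T)$. This holds even for centralized algorithms that know the rewards.*

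**Proof:** Draw the signs $\theta_j$ independently and uniformly. Let $a_{j,t}=a$ if site $j$ is intact and legally plays Toss$(a)$ at time $t$, and let $a_{j,t}=0$ otherwise.

**Step 1:** The learner knows little about the signs. For each site, draw in advance $T$ independent signs with mean $\theta_j\delta$. Generate each toss by multiplying the next of these by $a$.

Condition on these samples and on all randomness that is independent of $\theta$. Then the $a_{j,t}$ are fixed and the $\theta_j$ are independent. The expected absolute posterior mean of $\theta_j$ equals the total variation distance between the two laws of its samples. By Pinsker's inequality, this is at most $\delta\sqrt{2T}\le1/50$. Hence
$$\mathbb E\Big|\sum_j\theta_ja_{j,t}\Big|\le M/50+\sqrt M.\tag{10}$$

**Step 2:** Illegal operations do not help. Let $\Phi_j=2^{-L}X$ if site $j$ is intact, and $\Phi_j=-1$ otherwise. Then $|\Phi_j|\le1$. Given $\theta$ and the history, including the current values,
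$$\mathbb E\,\Phi_{j,t+1}\le(1-\kappa)\big(\Phi_{j,t}+2^{-L}\delta\theta_ja_{j,t}\big).\tag{11}$$
For a legal operation at an intact site, this is an equality. Otherwise some cell is broken at the next step with probability at least $1-\kappa/2$. The left side is then at most $-(1-\kappa)\le(1-\kappa)\Phi_{j,t}$.

**Step 3:** Sum Equation 11 over the sites and unroll it from $\Phi_{j,1}=-1$:
$$\sum_j\Phi_{j,t}\le\sum_{k<t}(1-\kappa)^{t-1-k}\Big(2^{-L}\delta\Big|\sum_j\theta_ja_{j,k}\Big|+Y_k\Big).$$
The $Y_k$ are martingale differences. Their variances are at most $M$, because the sites move independently. So their discounted sum has expected absolute value at most $\sqrt{M/\kappa}\le\sqrt{MT}$.

Given the cell contents, $\sum_uo_u$ has mean at most $\sum_j\Phi_j$ and variance at most $m$. By Lemma 5 and Equation 10, the expected reward at every time $t\le T$ is at most
$$12\epsilon\big(M/50+\sqrt M\big)+\sqrt{MT}+\sqrt m\le\epsilon M/4+O(T^2).$$

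Since $\epsilon M=\Omega(T^{5/2})$, Lemma 6 shows that the regret averaged over $\theta$ is at least $\epsilon MT/2$ for large $T$. Some $\theta$ has at least this regret. Finally, $\epsilon=\Theta\big((\bar\sigma/(T\ln T))^{1/3}\big)$ and $M=\Theta(m/\ln T)$. ■

## Related Work

**Related DCOP Models:** Léauté and Faltings (2011) use sampling for DCOPs with known random variables. Hoang et al. (2022) plan ahead in dynamic DCOPs when a model of the changes is given. For Q-learning on coordination graphs, the recent guarantee of Amaya-Corredor, Calvo-Fullana, and Jonsson (2026) includes a structural error due to the factorization. In Theorem 2, the transitions are unknown and controlled, and the average loss vanishes.

**Related MDP Models:** Centralized RVI Q-learning converges in weakly communicating MDPs (Wan, Yu, and Sutton 2024), and optimal tabular regret bounds are known (Zamir, Zurek, and Chen 2026). Applied to an MD-DCOP, these methods work with exponentially many global states.

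Regret bounds for factored MDPs begin with Osband and Van Roy (2014), with sharper episodic bounds in Chen et al. (2021). The closest average-reward results are those of Xu and Tewari (2020) and Talebi, Jonsson, and Maillard (2021). Their bounds scale with a diameter, which can be exponential in $m$, or with a factored span, which lies between $m\sigma$ and $m^2\sigma$. They grow as $\sqrt T$, so they are better than ours when the network is fixed and $T$ is very large. Theorem 3 shows that no such rate can hold per constraint, uniformly over networks, in terms of $\sigma$ and the local sizes.

In networked reinforcement learning, Qu et al. (2020) obtain approximate stationary points. Zhang et al. (2023) obtain near-optimal policies for an entropy-regularized objective under a condition on interaction strength. Wu et al. (2026) learn weakly coupled MDPs from a generative model, up to a gap that shrinks with the number of components. Our benchmark is the exact, unregularized centralized optimum.

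Several of our tools have earlier sources. Scenario trees come from sparse sampling (Kearns, Mansour, and Ng 2002), and the union bound in Lemma 2 resembles the round-switching argument of Babai and Moran (1988). Xu and Tewari (2020) use finite menus of optimistic local transitions. The decoys draw on two ideas from cryptography: making two systems agree until a hidden event occurs (Maurer, Pietrzak, and Renner 2007), and biasing a function by tampering with random coordinates in sequence (Austrin et al. 2014). We know of no earlier use of these ideas to cancel estimation error in reinforcement learning.

## Conclusions

Distributed RVI Q-learning can fail with three agents. Nevertheless, the optimal average reward can be learned from local statistics and static DCOPs, in a number of steps that does not grow with the network. The best such guarantee has regret per constraint of order $\sigma^{1/3}T^{2/3}$, up to logarithms.

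Our algorithm is history dependent and needs an exact solver on very large domains, so it is not yet a practical method. We also have not shown that its dependence on $S$ and $Z$ is optimal.
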